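# A Short Proof of the Minimization Formula for Higher-Moment Buffered Probability

Claude

*Autonomous unpublished manuscript*

**Abstract** The higher-moment buffered probability of a loss $X\in L^p$, $1\leqslant p<\infty$, is defined by inverting a Higher-Moment Coherent Risk measure in its confidence level. Kouri proved that it is closed, monotonic and quasi-convex in $X$. He also proved that, for thresholds below the essential supremum of $X$, it is the minimum of a convex function of one variable, which is differentiable when $p>1$. We give a short, self-contained proof of these results, including the existence of the inverse. The proof compares the signs of two attained minima. It uses no duality and no prior study of continuity or strict monotonicity in the confidence level or the threshold.

**Keywords** Buffered Probability, Risk Measures, Conditional Value-at-Risk, Stochastic Programming

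**Mathematics Subject Classification (2020)** 90C15, 90C25, 91G70

## 1 Introduction

The probability that a random loss $X$ exceeds a threshold $x$ is a basic measure of reliability, but it ignores the size of the excess and behaves poorly in optimization. Rockafellar and Royset [6] proposed replacing it by a buffered probability, obtained by inverting the Conditional Value-at-Risk (CVaR). Mafusalov and Uryasev [3] developed this into the buffered probability of exceedance (bPOE) and expressed it as a scalar minimum.

In [1], Kouri replaces CVaR by Krokhmal's Higher-Moment Coherent Risk (HMCR) measure of order $p\in[1,\infty)$ [2]. His main result is that the corresponding bPOE is closed, monotonic and quasi-convex on $L^p$, and that for $x<\operatorname{ess\,sup}[X]$ it equals

$$\min_{a\geqslant0}\ \|(a(X-x)+1)_+\|_p, \tag{1}$$

where the objective is differentiable if $p>1$. Zhitlukhin arrived at (1) independently through Sharpe ratios [7,8].

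Much of the work in [1] goes into inverting HMCR. Four propositions establish its continuity in the confidence level, its endpoint values, the interval on which it is constant, and its strict monotonicity elsewhere. They draw on the dual representation of HMCR, the equality case of Hölder's inequality and results from [2]. A change of variables modeled on [3] then gives (1). Differentiability is deduced from a theorem on Nemytskij operators.

The argument closest to ours is an earlier one of Pinelis [5], who studies the $p$th power of the infimum in (1) as a tail bound. In the proof of his Theorem 2.3, he observes that the substitution $\eta=x-1/a$ matches the strict sublevel sets of the objective in (1) with those of the objective defining HMCR. This shows in a few lines that HMCR is a *generalized* inverse of the tail bound. However, strict sublevel sets do not distinguish "HMCR equals $x$" from "HMCR exceeds $x$". The true inverse relation [5, Prop. 2.1(v)] comes with a separate analysis of the continuity, strict monotonicity and range of the tail bound [5, Prop. 1.2].

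We use the same substitution, together with the fact that the sign function commutes with a minimum, although not with an infimum. The cases $<$, $=$ and $>$ are then settled simultaneously, and the equality case yields the existence of the inverse, its uniqueness and formula (1). The level-set idea is due to Pinelis, and attainment of the two minima is also known [1,2]. Our contribution is to show that these elementary facts make both of the regularity analyses above unnecessary.

After fixing notation, we prove the sign identity in Section 3 and deduce Kouri's results in Section 4. There we also recover the regularity of HMCR as a consequence. No result from the cited papers is used in the proofs.

## 2 Notation and Definitions

Fix a probability space $(\Omega,\mathcal F,\mathbb P)$ and $1\leqslant p<\infty$, and write $L^p=L^p(\Omega,\mathcal F,\mathbb P)$. Inequalities between random variables hold almost everywhere. We set $u_+=\max\{u,0\}$ and let $\operatorname{sgn}u\in\{-1,0,1\}$ be the sign of $u$. A functional on $L^p$ is *closed* if its sublevel sets are closed, *quasi-convex* if they are convex, and *monotonic* if it preserves order.

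The functional $N(Z):=\|Z_+\|_p$ has the following properties:

- (N1) $N$ is convex, positively homogeneous and monotonic;
- (N2) $|N(Z)-N(Z')|\leqslant\|Z-Z'\|_p$;
- (N3) $N(Z)\geqslant(\mathbb E[Z])_+$.

The first two follow from the corresponding properties of $u\mapsto u_+$ and Minkowski's inequality. The third is Jensen's inequality.

For $X\in L^p$, $x\in\mathbb R$ and $0<\alpha\leqslant1$, define

$$g_\alpha(\eta):=\eta+\frac1\alpha N(X-\eta)\quad(\eta\in\mathbb R),\qquad f(a):=N(a(X-x)+1)\quad(a\geqslant0).$$

Both functions are convex and continuous by (N1) and (N2). The HMCR measure of $X$ at confidence level $\beta\in[0,1)$ is

$$\bar Q_p(X;\beta):=\inf_{\eta\in\mathbb R}g_{1-\beta}(\eta).$$

It is at least $\mathbb E[X]$ by (N3), and it is nondecreasing in $\beta$ because $N\geqslant0$. We write $M:=\operatorname{ess\,sup}[X]\in\mathbb R\cup\{+\infty\}$. Note that $x<M$ if and only if $N(X-x)>0$.

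## 3 Higher-Moment Coherent Risk Measures

The following identity is the core of the argument.

**Proposition 1** *Let $X\in L^p$ and $x<M$. Then $f$ attains its minimum $m$ on $[0,\infty)$, we have $m>0$, and*

$$\operatorname{sgn}\big(\bar Q_p(X;1-\alpha)-x\big)=\operatorname{sgn}(m-\alpha)\qquad\text{for all }\alpha\in(0,1). \tag{2}$$

*Proof* By (N1) and (N3),

$$f(a)\geqslant aN(X-x)\qquad\text{and}\qquad g_\alpha(\eta)\geqslant\eta+\frac1\alpha(\mathbb E[X]-\eta)_+ .$$

These lower bounds tend to $+\infty$ as $a\to\infty$ and $|\eta|\to\infty$, respectively, so both functions attain their minima. The first bound and $f(0)=1$ give $m>0$.

Positive homogeneity gives the substitution used in [1,3,5]:

$$g_\alpha\Big(x-\frac1a\Big)-x=\frac{f(a)-\alpha}{\alpha a}\qquad(a>0). \tag{3}$$

Thus $g_\alpha-x$ takes the same signs on $\eta<x$ as $f-\alpha$ takes on $a>0$. At the remaining points, $\eta\geqslant x$ and $a=0$, both functions are positive, because $N(X-x)>0$ and $\alpha<1$. The two functions therefore take the same set of signs on their whole domains. The sign of an attained minimum is the least sign taken, which proves (2). □

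## 4 Higher-Moment Buffered Probability

Following [1], the (lower) $p$th moment bPOE is

$$\bar P_p(X;x):=\begin{cases}0&\text{if }x\geqslant M,\\ 1-\beta,\ \text{ where }\bar Q_p(X;\beta)=x,&\text{if }\mathbb E[X]<x<M,\\ 1&\text{otherwise.}\end{cases}$$

The next result shows that this definition makes sense, and it contains Propositions 5 and 6 of [1].

**Proposition 2** *Let $1\leqslant p<\infty$, $X\in L^p$ and $x\in\mathbb R$.*

*(i) If $\mathbb E[X]<x<M$, then $\bar Q_p(X;\beta)=x$ has exactly one solution $\beta\in[0,1)$, and this solution is positive.*

*(ii) If $x<M$, then*

$$\bar P_p(X;x)=\min_{a\geqslant0}\|(a(X-x)+1)_+\|_p .$$

*(iii) For $\alpha\in(0,1)$, we have $\bar P_p(X;x)\leqslant\alpha$ if and only if $\bar Q_p(X;1-\alpha)\leqslant x$.*

*(iv) The functional $\bar P_p(\cdot\,;x)$ is closed, quasi-convex and monotonic on $L^p$.*

*Proof* (i) Put $Y=X-x$. By convexity, the integrable quotients $((1+aY)_+^p-1)/a$ decrease to $pY$ as $a\downarrow0$. Monotone convergence gives

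$$\lim_{a\downarrow0}\frac{f(a)^p-1}{a}=p\,\mathbb E[Y]<0 .$$

Hence $0<m<1$, and (2) says that $\beta=1-m$ is a solution and is the only one in $(0,1)$. Zero is not a solution, since (2) also gives $\bar Q_p(X;0)\leqslant\bar Q_p(X;\beta)<x$ for $0<\beta<1-m$.

(ii) If $x>\mathbb E[X]$, we have just shown that $\bar P_p(X;x)=m$. If $x\leqslant\mathbb E[X]$, then (N3) gives $f(a)\geqslant1=f(0)$, so $m=1=\bar P_p(X;x)$.

(iii) For $x<M$, combine (ii) with (2). For $x\geqslant M$, both inequalities hold, since $\bar P_p(X;x)=0$ and $g_\alpha(x)=x$.

(iv) Let $C_\alpha:=\{X\in L^p:\bar P_p(X;x)\leqslant\alpha\}$, and first take $\alpha\in(0,1)$. The expression $\eta+N(X-\eta)/\alpha$ is jointly convex in $(X,\eta)$, and it is monotonic and $(1/\alpha)$-Lipschitz in $X$. Its infimum over $\eta$ is therefore convex, monotonic and Lipschitz in $X$, as is well known (cf. [4, Lemma 2.4]). By (iii), $C_\alpha$ is closed and convex, and $X\leqslant X'\in C_\alpha$ implies $X\in C_\alpha$.

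These three properties pass to $C_0=\bigcap_{0<\alpha<1}C_\alpha$. They also hold for the remaining sublevel sets, which are $\varnothing$ and $L^p$. The first two give closedness and quasi-convexity. The third, with $\alpha=\bar P_p(X';x)$, gives monotonicity. □

It remains to prove smoothness [1, Prop. 7], for which a standard Taylor estimate suffices.

**Proposition 3** *Let $1<p<\infty$. Then $N$ is Fréchet differentiable at every $Z\in L^p$ with $\mathbb P(Z>0)>0$, with gradient $Z_+^{p-1}/N(Z)^{p-1}$. In particular, if $x<M$, then $f$ is continuously differentiable on $[0,\infty)$.*

*Proof* For real $z$ and $h$, let

$$r(z,h):=(z+h)_+^p-z_+^p-pz_+^{p-1}h=p\int_0^h\big((z+s)_+^{p-1}-z_+^{p-1}\big)\,\mathrm ds .$$

The absolute value of the integrand is at most $|s|^{p-1}$ if $p\leqslant2$, and at most $(p-1)(|z|+|h|)^{p-2}|s|$ if $p>2$. Integrating, and using Hölder's inequality in the second case, we obtain for $H\in L^p$

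$$\mathbb E\big[|r(Z,H)|\big]\leqslant\begin{cases}\|H\|_p^p&\text{if }p\leqslant2,\\[2pt] \frac{p(p-1)}2(\|Z\|_p+\|H\|_p)^{p-2}\|H\|_p^2&\text{if }p>2.\end{cases}$$

Both bounds are $o(\|H\|_p)$, so $N^p$ has Fréchet gradient $pZ_+^{p-1}\in L^{p/(p-1)}$. Since $N(Z)>0$, the chain rule gives the first claim. If $x<M$, then $f>0$, so $f$ is differentiable. A differentiable convex function on an interval has a continuous derivative. □

This completes the proof of the main result of [1]. The regularity of HMCR in $\beta$, which is the starting point there, has not been used. We now derive it from (2) and (3). Let $\pi_\infty:=\mathbb P(X=M)$, which is zero if $M=\infty$.

**Proposition 4** *Suppose $X\in L^p$ is not almost everywhere constant, and let $\beta_*:=1-\pi_\infty^{1/p}$. Then $\bar Q_p(X;\cdot)$ is continuous on $[0,1)$, is a strictly increasing map of $[0,\beta_*)$ onto $[\mathbb E[X],M)$, and equals $M$ on $[\beta_*,1)$.*

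*Proof* Let $\beta=1-\alpha\in(0,1)$. We first show that $\bar Q_p(X;\beta)\leqslant M$, with strict inequality exactly when $\beta<\beta_*$. This is clear if $M=\infty$. Otherwise take $x=M$ in (3), an identity valid for every real $x$. Since $g_\alpha(\eta)=\eta$ for $\eta\geqslant M$, we have $\bar Q_p(X;\beta)\leqslant M$, with strict inequality exactly when $f(a)<\alpha$ for some $a>0$. By dominated convergence, $f(a)\downarrow\pi_\infty^{1/p}$ as $a\to\infty$, which proves the claim.

Now let $0<\beta<\beta_*$ and take $x=\bar Q_p(X;\beta)<M$. By (2), $m=1-\beta$, and hence $\mathbb E[X]\leqslant\bar Q_p(X;\beta')<x$ for $0<\beta'<\beta$. So $\bar Q_p(X;\cdot)$ is strictly increasing from $(0,\beta_*)$ into $(\mathbb E[X],M)$, and it is onto by Proposition 2(i). An increasing bijection between open intervals is continuous, and its limits at the ends are the endpoints of its range. Finally, letting $\beta\downarrow0$ in $\mathbb E[X]\leqslant\bar Q_p(X;0)\leqslant\bar Q_p(X;\beta)$ gives $\bar Q_p(X;0)=\mathbb E[X]$. □

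*Remark 1* The upper $p$th moment bPOE of [1] agrees with $\bar P_p(X;x)$ except at $x=M$, where it is defined to be $\pi_\infty^{1/p}$. It equals $\inf_{a\geqslant0}f(a)$ for every real $x$. For $x<M$ this is Proposition 2(ii), for $x=M$ it is the limit $f(a)\downarrow\pi_\infty^{1/p}$, and for $x>M$ we have $f(1/(x-M))=0$.

At $x=M$, the minimum in [1, Remark 1] must be read as an infimum. Indeed, if $X$ is uniform on $[0,1]$ and $x=1$, then $f$ is positive and $f(a)^p=1/((p+1)a)$ for $a\geqslant1$. □

## 5 Examples

For an exponential loss, both sides of (2) can be computed. Let $X$ be exponential with mean one and put $c=\Gamma(p+1)^{1/p}$, so that $N(X-\eta)=ce^{-\eta/p}$ for $\eta\geqslant0$. Take $x>p$ and $\alpha\in(0,1)$ with $\alpha<c/p$. The convex functions $f$ and $g_\alpha$ are stationary at $a=1/p$ and $\eta=p\log(c/(p\alpha))$, respectively. Therefore

$$m=\frac cp\,e^{1-x/p}\qquad\text{and}\qquad\bar Q_p(X;1-\alpha)-x=p\log\frac m\alpha ,$$

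in agreement with (2).

The hypothesis $x<M$ in Proposition 1 cannot be dropped, even when both minima are attained. Let $X$ equal $1$ with probability $\pi\in(0,1)$ and $0$ otherwise, and take $x=1$. Then $m=f(1)=\pi^{1/p}$, whereas $\bar Q_p(X;1-\alpha)=x$ for every $\alpha\in(0,m]$. For $\alpha<m$, the function $g_\alpha-x$ vanishes only at $\eta=x$, a point that the substitution (3) does not reach.

## 6 Conclusions

For a threshold below the essential supremum and a level $\alpha\in(0,1)$, the functions $g_\alpha-x$ and $f-\alpha$ take the same signs and attain their minima. Together with one derivative at $a=0$, this observation shows that the higher-moment buffered probability is well defined and computes it. It also identifies the sublevel sets, which gives closedness, quasi-convexity and monotonicity. The argument covers every $p\in[1,\infty)$, including the classical bPOE at $p=1$, and needs no separate treatment of atoms or unbounded losses.
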